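# A Randomized Self-Adaptive Algorithm for the Split Feasibility Problem in Banach Spaces: Sharp Conditions for Almost Sure Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** We study consistent split feasibility problems with a measurable family of constraints in a smooth, $p$-uniformly convex Banach space, assumed separable if the family is uncountable. Each iteration of the self-adaptive algorithm of Sunthrayuth and Tuyen is applied only to a random sample of the constraints, and the samples form a stationary ergodic sequence. No error bound and no uniform or integral bound on the operator norms is assumed. For nonincreasing anchoring weights $\alpha_n\to0$ with divergent sum, we prove almost sure strong convergence to the Bregman projection of the anchor onto the solution set in three cases: $\alpha_n\log n\to0$ for independent samples, $\alpha_n=O(n^{-1/r})$ under a corresponding polynomial mixing condition, and $\alpha_n=O(1/n)$ under ergodicity alone. For every finite family in which some sample does not by itself determine the limit, each condition is also necessary for its class of samplings.

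**Keywords** Bregman projection · Banach space · Almost sure convergence · Self-adaptive method · Multiple-set split feasibility problem · Ergodic sampling

**Mathematics Subject Classification** 47J25 · 47H09 · 60F15 · 90C25

## 1 Introduction

Let $E$ and $F$ be real Banach spaces and let $A:E\to F$ be bounded and linear. Given nonempty closed convex sets $C_1,\dots,C_M\subset E$ and $Q_1,\dots,Q_N\subset F$, the *multiple-set split feasibility problem* (MSFP) of Censor et al. [11] asks for a point of

$$\Omega=\bigcap_{i=1}^M C_i\cap\bigcap_{j=1}^N A^{-1}Q_j.\tag{1.1}$$

The case $M=N=1$ goes back to Censor and Elfving [10]. In Hilbert spaces it is solved by Byrne's CQ algorithm [9],

$$x_{n+1}=P_C\big(x_n-\tau_n\nabla f(x_n)\big),\qquad f(x)=\tfrac12\operatorname{dist}(Ax,Q)^2,$$

whose step-size depends on $\|A\|$. López et al. [17] removed this dependence by taking $\tau_n=\rho_nf(x_n)/\|\nabla f(x_n)\|^2$. Schöpfer et al. [20] carried the CQ algorithm over to Banach spaces, and Shehu [21] obtained strong convergence there by adding an anchor in the manner of Halpern [14]. A norm-free method involving a countable family of mappings is given in [2].

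Sunthrayuth and Tuyen [22] combined anchoring with self-adaptive step-sizes and proved the following theorem. The duality mapping $J$, the Bregman projection $\Pi$ and the constant $c_q$ are recalled in Sect. 2.

**Theorem 1.1** [22, Theorem 3.1] *Let $E$ be $p$-uniformly convex and uniformly smooth, let $F$ be reflexive, strictly convex and smooth, and suppose that $\Omega\ne\emptyset$ and $u_n\to u$. Put $f_j(x)=\frac1p\operatorname{dist}(Ax,Q_j)^p$. From $x_1\in E$, generate*

$$\begin{cases}v_{n,0}=x_n,\quad Jv_{n,j}=Jv_{n,j-1}-\tau_{n,j}\nabla f_j(v_{n,j-1}),\quad j=1,\dots,N,\\ Jy_n=a_{n,0}Jv_{n,N}+\sum_{i=1}^Ma_{n,i}J\Pi_{C_i}v_{n,N},\\ Jx_{n+1}=\beta_nJx_n+(1-\beta_n)\big(\alpha_nJu_n+(1-\alpha_n)Jy_n\big),\end{cases}$$

*where $\tau_{n,j}=\rho_nf_j(v_{n,j-1})^{p-1}/\|\nabla f_j(v_{n,j-1})\|^p$, or $0$ if $f_j(v_{n,j-1})=0$. Assume that*

- (C1) *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
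- (C2) *$0<\rho_n<(pq/c_q)^{1/(q-1)}$ and $\liminf_n\rho_n(p-c_q\rho_n^{q-1}/q)>0$;*
- (C3) *$a_{n,0}\ge0$ and $\sum_{i=0}^Ma_{n,i}=1$, with $a_{n,i}>0$ and $\liminf_na_{n,i}>0$ for $i\ge1$;*
- (C4) *$\beta_n\in[0,1)$ and $\limsup_n\beta_n<1$.*

*Then $x_n\to\Pi_\Omega u$ in norm.*

Every iteration of this algorithm uses all the sets, so there can be only finitely many of them. For instance, the integral equation in [22, Example 4.4] has to be replaced by finitely many collocation conditions.

Measurable families of sets were treated by Butnariu and Flåm [7] and, in Banach spaces, by Butnariu et al. [8], using iterations that integrate over the whole family. Methods that sample the constraints have been studied mainly in Euclidean and Hilbert spaces. Wang and Bertsekas [23] allow Markov sampling in $\mathbb R^d$ under linear regularity. Random Bregman projections in $\mathbb R^d$ are analysed by Kostic and Salzo [16] and, with Polyak-like step-sizes and split constraints, by Zhang et al. [25]. In Hilbert spaces, Iiduka [15] studied stochastic Halpern-type methods, and Madariaga [18] obtained almost sure convergence to the best approximation by a stochastic Haugazeau method, which uses half-space projections in place of anchoring weights.

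This leaves two questions.

(1) Does Theorem 1.1 survive when the family of constraints is arbitrary and each iteration sees only a random, possibly dependent, sample of it?

(2) Exactly which weights $\alpha_n$ then give almost sure convergence?

We answer the first question for every stationary ergodic sampling. Conditions (C1)–(C4) still give convergence in mean when the iterates are measurable, but they no longer give almost sure convergence. For nonincreasing weights, the additional condition is shown below, where $\theta(n)$ is the strong mixing coefficient.

| Class of stationary samplings | Condition |
|---|---|
| independent, or uniformly mixing | $\alpha_n\log n\to0$ |
| $\sum_nn^{r-2}\theta(n)<\infty$, where $r>1$ | $\alpha_n=O(n^{-1/r})$ |
| ergodic | $\alpha_n=O(1/n)$ |

Sufficiency is proved in Theorem 3.1. Necessity is proved in Theorem 3.2 for each individual problem satisfying a nondegeneracy condition. For finite families the two theorems settle question (2) for nonincreasing weights (Corollary 3.4), and Theorem 1.1 is the case of a one-point sample space. To our knowledge, convergence under ergodicity alone and the necessity of these conditions are new even in Hilbert spaces.

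## 2 Preliminaries

Let $1<q\le2\le p<\infty$ with $1/p+1/q=1$. Throughout, $E$ is smooth and *$p$-uniformly convex*, that is, its modulus of convexity is bounded below by a positive multiple of $\epsilon^p$. In particular, $E$ is reflexive. The duality mapping $J:E\to E^*$ is defined by

$$\langle x,Jx\rangle=\|x\|^p,\qquad\|Jx\|=\|x\|^{p-1}.$$

It is bijective and norm-to-weak\* continuous. If $E$ is uniformly smooth, it is norm-to-norm continuous [12].

The *Bregman distance*

$$D(x,y)=\tfrac1p\|x\|^p-\langle x,Jy\rangle+\tfrac1q\|y\|^p$$

satisfies

$$D(x,w)=D(x,y)+D(y,w)+\langle x-y,Jy-Jw\rangle.\tag{2.1}$$

For a nonempty closed convex set $C$, the *Bregman projection* $\Pi_Cx$ is the unique minimizer of $D(\cdot,x)$ on $C$. For all $z\in C$ we have [3, 20]

$$\langle z-\Pi_Cx,Jx-J\Pi_Cx\rangle\le0,\qquad D(z,\Pi_Cx)\le D(z,x)-D(\Pi_Cx,x).\tag{2.2}$$

**Lemma 2.1** [24] *There are constants $c,c_q>0$ such that, for $x,y\in E$ and $g\in E^*$,*

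$$D(x,y)\ge c\|x-y\|^p,\qquad\|Jx-g\|^q\le\|Jx\|^q-q\langle x,g\rangle+c_q\|g\|^q.$$

Since $D(x,y)+D(y,x)=\langle x-y,Jx-Jy\rangle$, the lemma gives

$$2c\|x-y\|^{p-1}\le\|Jx-Jy\|,\tag{2.3}$$

$$D\big(z,J^{-1}(Jx-g)\big)\le D(z,x)-\langle x-z,g\rangle+\tfrac{c_q}q\|g\|^q.\tag{2.4}$$

**Lemma 2.2** *If $Jy=\sum_it_iJx_i$ is a finite convex combination, then for every $z\in E$,*

$$D(z,y)=\sum_it_i\big[D(z,x_i)-D(y,x_i)\big].$$

*Proof* The difference $D(z,x)-D(y,x)$ is an affine function of $Jx$, and $D(y,y)=0$. □

Let $F$ be any real Banach space, let $Q\subset F$ be nonempty, closed and convex, and put $f(x)=\frac1p\operatorname{dist}(Ax,Q)^p$. Suppose that $d=\operatorname{dist}(Ax,Q)>0$. Separating $Q$ from the open ball of radius $d$ about $Ax$ gives a unit functional $e\in F^*$ with $\langle Ax-w,e\rangle\ge d$ for all $w\in Q$. We write $\nabla f(x)=d^{p-1}A^*e$ for any such $e$, and $\nabla f(x)=0$ if $d=0$. Under the assumptions of Theorem 1.1 on $F$, this is the usual gradient. In all cases,

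$$\|\nabla f(x)\|\le\|A\|d^{p-1},\qquad\langle x-z,\nabla f(x)\rangle\ge pf(x)\quad\text{if }Az\in Q.\tag{2.5}$$

Let $\{\xi_n\}$ be a stationary sequence with values in a measurable space $S$. Its *strong* and *uniform mixing coefficients* [6] are

$$\theta(n)=\sup|\mathbb P(U\cap V)-\mathbb P(U)\mathbb P(V)|,\qquad\varphi(n)=\sup|\mathbb P(V\mid U)-\mathbb P(V)|.$$

The suprema run over $k\ge1$, over events $U$ of positive probability determined by $\xi_1,\dots,\xi_k$, and over events $V$ determined by $\xi_{k+n},\xi_{k+n+1},\dots$. Independent sequences and stationary irreducible aperiodic finite Markov chains satisfy $\varphi(n)\to0$.

Put $\sigma_n=\alpha_1+\dots+\alpha_n$. We consider three alternative conditions:

- (A1) $\varphi(n)\to0$ and $\alpha_n\log n\to0$.
- (A2) For some $r>1$, $\sum_nn^{r-2}\theta(n)<\infty$, $\{\alpha_n\}$ is nonincreasing and $\sup_nn^{1/r}\alpha_n<\infty$.
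- (A3) $\{\alpha_n\}$ is nonincreasing and $\sup_nn\alpha_n<\infty$.

The next lemma is a one-sided weighted form of classical limit theorems. Its three cases correspond to Schonmann's exponential bound [19], Berbee's rates for bounded mixing sequences [5], and Birkhoff's ergodic theorem. We prove it because we need a constant that does not depend on $L$.

**Lemma 2.3** *Let $\{\xi_n\}$ be stationary and ergodic, let* (C1) *hold, and let $\kappa\in(0,1]$. There is a constant $K$ with the following property. Let $L\ge1$, $\eta>0$, and let $b:S^L\to\{0,1\}$ be measurable. Put*

$$b_k=b(\xi_{k+1},\dots,\xi_{k+L}),\qquad W_n=\sum_{k=1}^n\alpha_ke^{-\kappa(\sigma_n-\sigma_k)}b_k.$$

*If $\mathbb P(b_1=1)\le\eta$, then:*

(i) *$\mathbb EW_n\le K\eta$ for all $n$;*

(ii) *if $\{\alpha_n\}$ is nonincreasing, then $\limsup_m\sigma_m^{-1}\sum_{n\le m}\alpha_nW_n\le K\eta$ almost surely;*

(iii) *if one of* (A1)–(A3) *holds, then $\limsup_nW_n\le K\eta$ almost surely.*

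*Proof* For $j\ge0$ let $I_j=\{k:j\le\sigma_k<j+1\}$ and $V_j=\sum_{k\in I_j}\alpha_kb_k$. Each $I_j$ is a nonempty finite interval, $\min I_j>j$, and $\sum_{k\in I_j}\alpha_k\le2$. Moreover,

$$W_n\le\sum_{0\le j\le\sigma_n}e^{-\kappa(\sigma_n-j-1)}V_j.\tag{2.6}$$

The coefficients in (2.6) sum to at most $e^\kappa/(1-e^{-\kappa})$, and $\mathbb EV_j\le2\eta$. This proves (i).

For (ii), Birkhoff's theorem shows that the partial sums of $b_k-2\eta$ are almost surely bounded above. Summation by parts then gives $\sum_{k\le m}\alpha_kb_k\le2\eta\sigma_m+O(1)$. Since $\sum_{n\ge k}\alpha_ne^{-\kappa(\sigma_n-\sigma_k)}\le1+1/\kappa$, we also have

$$\sum_{n\le m}\alpha_nW_n\le(1+1/\kappa)\sum_{k\le m}\alpha_kb_k,$$

and (ii) follows.

By (2.6), part (iii) follows once we show that $\limsup_jV_j\le K'\eta$ almost surely, with $K'$ independent of $L$, $b$ and $\eta$.

*Case 1: (A1) holds.* Choose $H\ge L$ with $\varphi(H-L+1)\le\eta$. Given the variables $b_i$ with $i\le k-H$, the conditional probability that $b_k=1$ is at most $2\eta$. Put $\lambda_j=1/\max_{k\in I_j}\alpha_k$. As $e^t-1\le2t$ on $[0,1]$, for $k\in I_j$ the conditional expectation of $\exp(\lambda_j\alpha_kb_k)$ is at most $\exp(4\eta\lambda_j\alpha_k)$.

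Condition successively within each residue class modulo $H$, and apply Hölder's inequality to the $H$ classes. We obtain

$$\mathbb E\exp(\lambda_jV_j/H)\le\exp(8\eta\lambda_j/H),\qquad\text{so}\qquad\mathbb P(V_j>9\eta)\le\exp(-\eta\lambda_j/H).$$

By (A1), $\lambda_j/\log j\to\infty$. These probabilities are therefore summable, and the Borel–Cantelli lemma gives $\limsup_jV_j\le9\eta$.

*Case 2: (A2) or (A3) holds.* Take $r=1$ under (A3), and put $c_0=\sup_nn^{1/r}\alpha_n$. Divide the integers in each $(2^i,2^{i+1}]$ into intervals of length $2^{\lfloor i/r\rfloor}$, and list all these intervals in order as $T_1,T_2,\dots$. Then $|T_t|\le2|T_{t-1}|$, and $|T_t|\alpha_k\le c_0$ for $k\in T_t$. We claim that, almost surely,

$$\sum_{k\in T_t}b_k\le3\eta|T_t|\quad\text{for all large }t.\tag{2.7}$$

For $r=1$ this follows from Birkhoff's theorem.

Let $r>1$. Since $\theta$ is nonincreasing, (A2) implies

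$$\theta(n)=O(n^{1-r}),\qquad\sum_h2^{(r-1)h}\theta(2^h)<\infty.$$

Call an interval of $m$ integers *heavy* if the mean of $b_k$ over it exceeds $2\eta$. For $k\ge L$ we have $|\operatorname{Cov}(b_1,b_{1+k})|\le\theta(k-L+1)$. By Chebyshev's inequality, a given interval is heavy with probability at most

$$\frac2{\eta^2m}\Big(L+\sum_{k\le m}\theta(k)\Big)=O(m^{-\chi}),\qquad\chi=\tfrac12\min\{r-1,1\}.$$

Fix an integer $\nu$ with $\nu\chi>r-1$ and a power of two $G$ with $\eta G\ge2\nu$. For large $h$, split an interval of length $2^h$ into $G$ pieces of length $m=2^h/G$. If the mean of $b_k$ over the whole interval exceeds $3\eta$, then more than $\eta G$ pieces are heavy. Hence some $\nu$ pairwise nonadjacent pieces are heavy.

Nonadjacent pieces depend on samples that are at least $m/2$ apart. So the probability that the mean exceeds $3\eta$ is at most

$$2^G\big(O(m^{-\nu\chi})+\nu\,\theta(m/2)\big).$$

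At most $2^{r+1}2^{(r-1)h}$ of the intervals $T_t$ have length $2^h$. The probabilities are therefore summable over $t$, which proves (2.7).

By (2.7) and monotonicity, for large $t$,

$$\sum_{k\in T_t}\alpha_kb_k\le3\eta|T_t|\alpha_{\min T_t}\le\min\Big\{3c_0\eta,\ 6\eta\sum_{k\in T_{t-1}}\alpha_k\Big\}.$$

Use the first bound for the first two intervals that meet $I_j$. For every other $T_t$ that meets $I_j$ we have $T_{t-1}\subset I_j$, and we use the second bound. This gives $V_j\le(6c_0+12)\eta$ for large $j$. □

## 3 Main Result

Let $(S,\mu)$ be a probability space and fix $M,N\ge1$. To each $s\in S$ we attach nonempty closed convex sets $C_i(s)\subset E$ and $Q_j(s)\subset F$ and bounded linear operators $A_j(s):E\to F$, where $i\le M$ and $j\le N$. Thus $M$ and $N$ now count the sets in one sample, and one may take $M=N=1$. Put

$$\Omega(s)=\bigcap_{i=1}^MC_i(s)\cap\bigcap_{j=1}^NA_j(s)^{-1}Q_j(s),\qquad\Omega=\{x:x\in\Omega(s)\text{ for }\mu\text{-almost every }s\}.$$

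In the analysis, but not in the algorithm, we use the residual

$$R(s,x)=\max\Big\{\max_i\operatorname{dist}(x,C_i(s)),\ \max_j\frac{\operatorname{dist}(A_j(s)x,Q_j(s))}{1+\|A_j(s)\|}\Big\}.$$

The function $R(s,\cdot)$ is convex, is $1$-Lipschitz, and vanishes exactly on $\Omega(s)$. We assume:

- (M) Either $S$ is countable and all its subsets are measurable, or $E$ is separable and $R(\cdot,x)$ is measurable for each $x\in E$.

The set $\Omega$ is then closed and convex.

**Theorem 3.1** *Let $E$ be a smooth, $p$-uniformly convex Banach space and let $F$ be a Banach space. Assume* (M) *and $\Omega\ne\emptyset$. Let $\{\xi_n\}$ be a stationary ergodic sequence in $S$ whose terms have law $\mu$, and let $Ju_n\to Ju$ in norm. Put $f_{n,j}(x)=\frac1p\operatorname{dist}(A_j(\xi_n)x,Q_j(\xi_n))^p$. From $x_1\in E$, generate*

$$\begin{cases}v_{n,0}=x_n,\quad Jv_{n,j}=Jv_{n,j-1}-\tau_{n,j}\nabla f_{n,j}(v_{n,j-1}),\quad j=1,\dots,N,\\ Jy_n=a_{n,0}Jv_{n,N}+\sum_{i=1}^Ma_{n,i}J\Pi_{C_i(\xi_n)}v_{n,N},\\ Jx_{n+1}=\beta_nJx_n+(1-\beta_n)\big(\alpha_nJu_n+(1-\alpha_n)Jy_n\big),\end{cases}\tag{3.1}$$

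*where*

$$\tau_{n,j}=\frac{\rho_nf_{n,j}(v_{n,j-1})^{p-1}}{\|\nabla f_{n,j}(v_{n,j-1})\|^p},$$

*or $\tau_{n,j}=0$ if the denominator vanishes. Suppose that $x_1$, $\{u_n\}$ and the parameters are nonrandom and that* (C1)–(C4) *hold. Put $x^*=\Pi_\Omega u$. Then:*

(i) *$\liminf_n\|x_n-x^*\|=0$ almost surely. If the iterates are measurable, then $\mathbb E\|x_n-x^*\|^t\to0$ for every $t>0$.*

(ii) *If $\{\alpha_n\}$ is nonincreasing, the averages $\sigma_m^{-1}\sum_{n\le m}\alpha_nx_{n+1}$ converge strongly to $x^*$ almost surely.*

(iii) *If one of* (A1)–(A3) *holds, then $\{x_n\}$ converges strongly to $x^*$ almost surely.*

*Proof* By (C1)–(C4) there is $\kappa\in(0,1]$ such that, for all $n$ and all $i\ge1$,

$$(1-\beta_n)(1-\alpha_n)\ge\kappa,\qquad a_{n,i}\ge\kappa,\qquad\rho_n(p-c_q\rho_n^{q-1}/q)\ge\kappa.$$

Put $\gamma_n=(1-\beta_n)\alpha_n$, so that $\kappa\alpha_n\le\gamma_n\le\alpha_n$, and put

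$$\Delta_n=R(\xi_n,x_n)+\|x_{n+1}-x_n\|.$$

**Step 1.** We show that there is $\kappa_1>0$, independent of $n$, $z$ and the samples, such that for every $z\in\Omega(\xi_n)$,

$$D(z,x_{n+1})\le(1-\gamma_n)D(z,x_n)+\gamma_n\big[D(z,u_n)-D(x_{n+1},u_n)\big]-\kappa_1\Delta_n^p.\tag{3.2}$$

We omit $n$ and $\xi_n$ from the intermediate quantities. Let

$$d_j=\operatorname{dist}(A_jv_{j-1},Q_j),\qquad g_j=\nabla f_j(v_{j-1}).$$

By (2.5), $d_j>0$ implies $g_j\ne0$. Put $h_j=f_j(v_{j-1})/\|g_j\|$ if $d_j>0$, and $h_j=0$ otherwise. The step-size rule and (2.5) give

$$\tau_j\|g_j\|=\rho_nh_j^{p-1},\qquad\tau_j\langle v_{j-1}-z,g_j\rangle\ge p\rho_nh_j^p,\qquad d_j\le p\|A_j\|h_j.$$

Since $(p-1)q=p$, it follows from (2.4) and (2.3) that

$$D(z,v_j)\le D(z,v_{j-1})-\kappa h_j^p,\qquad\|v_j-v_{j-1}\|\le\Big(\frac{\rho_n}{2c}\Big)^{1/(p-1)}h_j.\tag{3.3}$$

Let $z_i=\Pi_{C_i}v_N$. By Lemma 2.2 and (2.2),

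$$D(z,y_n)\le D(z,v_N)-\kappa\sum_{i=1}^M\big[D(z_i,v_N)+D(y_n,z_i)\big].$$

Apply Lemma 2.2 once more, to the last line of (3.1). Together with (3.3) and Lemma 2.1, this gives

$$\begin{aligned}D(z,x_{n+1})\le{}&(1-\gamma_n)D(z,x_n)+\gamma_n\big[D(z,u_n)-D(x_{n+1},u_n)\big]\\&-\kappa^2\sum_jh_j^p-\kappa^2c\sum_i\big(\|z_i-v_N\|^p+\|y_n-z_i\|^p\big)-\kappa c\|x_{n+1}-y_n\|^p.\end{aligned}\tag{3.4}$$

Set

$$\Lambda=\sum_jh_j+\sum_i\big(\|z_i-v_N\|+\|y_n-z_i\|\big)+\|x_{n+1}-y_n\|.$$

The terms subtracted in (3.4) add up to at least a fixed positive multiple of $\Lambda^p$. Since $\{\rho_n\}$ is bounded, (3.3) shows that $\|v_j-x_n\|$, $\|z_i-x_n\|$ and $\|x_{n+1}-x_n\|$ are at most a fixed multiple of $\Lambda$. Finally,

$$\operatorname{dist}(x_n,C_i)\le\|x_n-z_i\|,\qquad\frac{\operatorname{dist}(A_jx_n,Q_j)}{1+\|A_j\|}\le\|x_n-v_{j-1}\|+ph_j.$$

Thus $\Delta_n$ is at most a fixed multiple of $\Lambda$, and (3.2) follows. None of these constants involves $\|A_j\|$.

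**Step 2.** We show that a long block of samples is very likely to exclude all points lying beyond $x^*$ in the direction of the anchor.

Almost surely, $x^*\in\Omega(\xi_n)$ for all $n$. We work on this event and put $\Gamma_n=D(x^*,x_n)$. By (3.2) and induction,

$$\Gamma_n\le\max\Big\{\Gamma_1,\ \sup_kD(x^*,u_k)\Big\}.$$

Hence $\|x_n-x^*\|\le R_0$ for a nonrandom constant $R_0$. Define

$$\psi(x)=\langle x-x^*,Ju-Jx^*\rangle,\qquad K_0=R_0\|Ju-Jx^*\|,\qquad\delta_k=R_0\|Ju_k-Ju\|.$$

Then $\psi(x_n)\le K_0$ and $\delta_k\to0$. By (2.1), $D(x^*,u_k)-D(x_{k+1},u_k)\le\langle x_{k+1}-x^*,Ju_k-Jx^*\rangle$. So (3.2) gives

$$\Gamma_{k+1}\le(1-\gamma_k)\Gamma_k+\gamma_k\big(\psi(x_{k+1})+\delta_k\big)-\kappa_1\Delta_k^p.\tag{3.5}$$

Fix $\varepsilon>0$ and let

$$B=\{x:\|x-x^*\|\le R_0,\ \psi(x)\ge\varepsilon\}.$$

This set is weakly compact, and $B\cap\Omega=\emptyset$ by (2.2). For $L\ge1$, define

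$$m_L(s_1,\dots,s_L)=\inf_{x\in B}\max_{l\le L}R(s_l,x),\qquad b=\mathbf 1_{\{m_L\le1/L\}},$$

with $\inf\emptyset=+\infty$. These functions are measurable by (M), since in the separable case the infimum can be taken over a countable dense subset of $B$. Put $b_k=b(\xi_{k+1},\dots,\xi_{k+L})$. We claim that

$$\mathbb P(b_1=1)\to0\quad\text{as }L\to\infty.\tag{3.6}$$

First, $\bigcap_l\Omega(\xi_l)\subset\Omega$ almost surely. If $S$ is countable, this holds because an ergodic sequence visits every point of positive mass.

If $E$ is separable, take a dense sequence $\{e_k\}$ in $E$. Almost surely, $\{\xi_l\}$ visits each of the countably many sets $\{s:R(s,e_k)>1/i\}$ that has positive measure. Given $x\notin\Omega$, choose $i$ with $\mu\{R(\cdot,x)>2/i\}>0$ and then $k$ with $\|e_k-x\|<1/i$. The set $\{R(\cdot,e_k)>1/i\}$ has positive measure, so it contains some $\xi_l$. For this $l$ we have $R(\xi_l,x)>0$, as required.

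By weak compactness, almost surely there is $L$ with $B\cap\bigcap_{l\le L}\Omega(\xi_l)=\emptyset$. The function $\max_{l\le L}R(\xi_l,\cdot)$ is weakly lower semicontinuous and positive on $B$, so $m_L(\xi_1,\dots,\xi_L)>0$. Since $m_L$ is nondecreasing in $L$, it eventually exceeds $1/L$. By stationarity, (3.6) follows.

**Step 3.** Fix $\varepsilon$ and $L$. We show that there is a nonrandom sequence $\omega_n\to0$ such that, on every sample path with $x^*\in\bigcap_n\Omega(\xi_n)$,

$$\Gamma_{n+1}\le\varepsilon+K_0W_n+\omega_n,\tag{3.7}$$

where $W_n$ is as in Lemma 2.3.

Suppose that $b_k=0$ and $\psi(x_{k+1})\ge\varepsilon$. Then $x_{k+1}\in B$, so for some $l\le L$,

$$\frac1L<R(\xi_{k+l},x_{k+1})\le R(\xi_{k+l},x_{k+l})+\|x_{k+l}-x_{k+1}\|\le\sum_{i=1}^L\Delta_{k+i}.$$

Hence $\Delta_{k+i}>L^{-2}$ for some $i\le L$. It follows that, in all cases,

$$\psi(x_{k+1})\le\varepsilon+K_0b_k+K_0L^{2p}\sum_{i=1}^L\Delta_{k+i}^p.\tag{3.8}$$

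Choose $m$ so that $K_0L^{2p+1}\alpha_k\le\kappa_1$ for $k\ge m$. For $n\ge m+L$ put $w_k=\prod_{j=k+1}^n(1-\gamma_j)$. Then $w_k$ is nondecreasing in $k$, and

$$\sum_{k=m}^nw_k\gamma_k\le1,\qquad w_k\le e^{-\kappa(\sigma_n-\sigma_k)}.$$

Iterating (3.5), we get

$$\Gamma_{n+1}\le w_{m-1}\Gamma_m+\sum_{k=m}^nw_k\gamma_k\big(\psi(x_{k+1})+\delta_k\big)-\kappa_1\sum_{k=m}^nw_k\Delta_k^p.$$

We use (3.8) for $k\le n-L$, and $\psi(x_{k+1})\le K_0$ for the last $L$ indices. The terms containing $\Delta_{k+i}$ are absorbed, because

$$K_0L^{2p}\sum_{k=m}^{n-L}w_k\gamma_k\sum_{i=1}^L\Delta_{k+i}^p\le\frac{\kappa_1}L\sum_{i=1}^L\sum_{k=m}^{n-L}w_{k+i}\Delta_{k+i}^p\le\kappa_1\sum_{k=m}^nw_k\Delta_k^p.$$

Consequently,

$$\Gamma_{n+1}\le\varepsilon+K_0W_n+w_{m-1}\Gamma_m+\sum_{k=m}^nw_k\gamma_k\delta_k+K_0\sum_{k=n-L+1}^n\alpha_k.$$

The last three terms have nonrandom bounds that tend to zero. Indeed, $\Gamma_m$ has a nonrandom bound, $w_k\to0$ for each fixed $k$, $\delta_k\to0$ and $\alpha_k\to0$. After enlarging finitely many $\omega_n$, we obtain (3.7) for all $n$.

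**Step 4.** For each $i\ge1$, take $\varepsilon=\eta=2^{-i}$ and use (3.6) to choose $L$ with $\mathbb P(b_1=1)\le\eta$. Write $W_n^{(i)}$ for the corresponding sums. The constant $K$ of Lemma 2.3 does not depend on $i$.

Under any of (A1)–(A3), inequality (3.7) and Lemma 2.3(iii) give

$$\limsup_n\Gamma_n\le(1+K_0K)2^{-i}\quad\text{almost surely, for every }i.$$

Since $c\|x_n-x^*\|^p\le\Gamma_n$, this proves (iii).

If $\{\alpha_n\}$ is nonincreasing, Lemma 2.3(ii) gives in the same way $\sigma_m^{-1}\sum_{n\le m}\alpha_n\|x_{n+1}-x^*\|^p\to0$ almost surely. Jensen's inequality then proves (ii).

For (i), put $Z_i=\liminf_nW_n^{(i)}$. Fatou's lemma and Lemma 2.3(i) give $\sum_i\mathbb EZ_i<\infty$, so $Z_i\to0$ almost surely. By (3.7), $\liminf_n\Gamma_n\le2^{-i}+K_0Z_i$ for all $i$, and hence $\liminf_n\Gamma_n=0$. If the iterates are measurable, taking expectations in (3.7) gives $\mathbb E\Gamma_n\to0$. All moments then converge because $\|x_n-x^*\|\le R_0$. □

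We turn to necessity. The obstruction is a long run of samples that fail to exclude one fixed point $z$. The runs used below are those of Erdős and Rényi [13] in the independent case. In the dependent case they are related to the failure of the ergodic theorem for moving averages [1].

**Theorem 3.2** *In the setting of Theorem 3.1, let $\{\alpha_n\}$ be nonincreasing. Suppose that some $z\in E$ satisfies*

$$\langle z-x^*,Ju-Jx^*\rangle>0\quad\text{and}\quad\mu\{s:z\in\Omega(s)\}>0.\tag{3.9}$$

(i) *If the $\xi_n$ are independent and $\alpha_n\log n\not\to0$, then almost surely $\{x_n\}$ does not converge in norm.*

(ii) *Let $r\ge1$ and $\sup_nn^{1/r}\alpha_n=\infty$. Then there is a stationary ergodic sequence $\{\xi_n\}$ with terms of law $\mu$ for which, almost surely, $\{x_n\}$ does not converge in norm. If $r>1$, this sequence satisfies $\sum_nn^{r-2}\theta(n)<\infty$.*

*Proof* Put $S_z=\{s:z\in\Omega(s)\}$ and $\pi=\mu(S_z)$. By (2.2), $z\notin\Omega$, so $0<\pi<1$. A *run* is a finite interval of indices $k$ on which $\xi_k\in S_z$. Its *mass* is the sum of the corresponding $\alpha_k$.

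Suppose that $x_n\to x^*$ on some sample path. Then $D(z,x_k)\to D(z,x^*)$, because $J$ is norm-to-weak\* continuous. By (2.1),

$$D(z,u_k)-D(x_{k+1},u_k)-D(z,x_k)\to D(z,u)-D(x^*,u)-D(z,x^*)=-\psi(z)<0.$$

Thus (3.2) gives, for all large $k$ with $\xi_k\in S_z$,

$$D(z,x_{k+1})\le D(z,x_k)-\tfrac12\kappa\psi(z)\alpha_k.$$

Sum this over a run. Since $\{D(z,x_k)\}$ converges, the mass of a run must tend to zero as its starting point tends to infinity.

By Theorem 3.1(i), almost surely $x^*$ is the only possible limit. It therefore suffices to produce, almost surely, arbitrarily late runs whose masses are bounded away from zero.

(i) Choose $\delta>0$ and integers $n_i$ with $n_{i+1}\ge2n_i$ and $\alpha_{n_i}\log n_i\ge\delta$. Put

$$m_i=\Big\lfloor\frac{\log n_i}{2\log(1/\pi)}\Big\rfloor.$$

For large $i$, the interval $(n_i/2,n_i]$ contains at least $n_i/(4m_i)$ disjoint intervals of $m_i$ integers. Each of them is a run with probability $\pi^{m_i}\ge n_i^{-1/2}$. All these events are independent, and their probabilities have infinite sum. By the second Borel–Cantelli lemma, infinitely many occur. The masses of these runs are at least $m_i\alpha_{n_i}$, and

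$$\liminf_im_i\alpha_{n_i}\ge\frac\delta{2\log(1/\pi)}>0.$$

(ii) Choose $n_i$ with $n_{i+1}\ge4n_i$ and $n_i\alpha_{n_i}^r\ge4^{i+1}$, such that $m_i=\lceil1/\alpha_{n_i}\rceil$ is strictly increasing. Since $m_i\le2/\alpha_{n_i}\le2/\alpha_{n_i}^r$, we have

$$m_i\le n_i/8,\qquad n_im_i^{-r}\ge2^{-r}4^{i+1}.$$

Let $\ell_k$, $k\in\mathbb Z$, be independent with

$$\mathbb P(\ell_k=m_i)=\pi2^{-i}m_i^{-r}\quad(i\ge1),$$

and $\ell_k=0$ otherwise. Then $\mathbb E\ell_0\le\mathbb E\ell_0^r=\pi$. Call $n$ *covered* if $k\le n<k+\ell_k$ for some $k$. The probability $\pi'$ of being covered is at most $\mathbb E\ell_0\le\pi$. Hence

$$\mu_1=\mu(\cdot\mid S_z),\qquad\mu_2=\frac{\mu-\pi'\mu_1}{1-\pi'}$$

are probability measures.

Take variables $\zeta_n$ with law $\mu_1$ and $\zeta'_n$ with law $\mu_2$, independent of each other and of the $\ell_k$. Put $\xi_n=\zeta_n$ if $n$ is covered, and $\xi_n=\zeta'_n$ otherwise. Each $\xi_n$ has law $\mu$. The sequence is a shift-equivariant function of an independent identically distributed sequence, so it is stationary and ergodic.

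To bound $\theta(n)$, define $\xi'_m$ for $m\ge n$ in the same way, but ignore the covering intervals that start at $k\le0$. The sequence $\{\xi'_m\}_{m\ge n}$ is independent of $\{\xi_k\}_{k\le0}$. It coincides with $\{\xi_m\}_{m\ge n}$ unless $k+\ell_k>n$ for some $k\le0$. Therefore

$$\theta(n)\le2\sum_{j\ge n}\mathbb P(\ell_0>j).$$

For $r>1$, it follows that

$$\sum_nn^{r-2}\theta(n)\le2\sum_{j\ge1}\mathbb P(\ell_0>j)\sum_{n\le j}n^{r-2}<\infty,$$

because the inner sum is $O(j^{r-1})$ and $\mathbb E\ell_0^r<\infty$.

Finally, consider the events $\{\ell_k=m_i\}$ for $i\ge1$ and $n_i/4<k\le n_i/2$. They involve distinct indices $k$, so they are independent. Their probabilities sum to at least

$$\sum_i\frac{n_i}8\,\pi2^{-i}m_i^{-r}=\infty.$$

Almost surely infinitely many occur. Each produces a run $[k,k+m_i)\subset[1,n_i]$ of mass at least $m_i\alpha_{n_i}\ge1$. □

**Remark 3.3** We compare these theorems with earlier results and note their limits.

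(i) Theorem 3.1 needs no regularity of the intersection and no bound or moment condition on $\|A_j(s)\|$. The self-adaptive step-size is what makes (3.2) uniform in $s$. Uniform smoothness of $E$ and the geometric assumptions on $F$ in Theorem 1.1 are not used. If $E$ is uniformly smooth, the hypothesis $Ju_n\to Ju$ is equivalent to $u_n\to u$.

(ii) A condition of type (A1) is known to be sufficient in stochastic approximation, where every increment carries a vanishing factor [4]. In (3.1) the random steps are not damped. Estimate (3.7) takes the place of the small-step analysis.

(iii) We prove no rate of convergence. Necessity is proved only for nonincreasing weights and under (3.9). That condition can fail for uncountable families, for example for continuously distributed hyperplanes.

For finite families, condition (3.9) fails only when every sample determines the limit by itself.

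**Corollary 3.4** *In the setting of Theorem 3.1, let $S$ be finite and let $\mu(\{s\})>0$ for all $s$.*

(a) *If $\Pi_{\Omega(s)}u=x^*$ for every $s$, then $x_n\to x^*$ along every sequence of samples, under* (C1)–(C4) *alone.*

(b) *Otherwise, let $\{\alpha_n\}$ be nonincreasing. Then $x_n\to x^*$ almost surely*

- *for independent samples, if and only if $\alpha_n\log n\to0$;*
- *for every stationary ergodic sampling with law $\mu$ and $\sum_nn^{r-2}\theta(n)<\infty$, where $r>1$ is fixed, if and only if $\alpha_n=O(n^{-1/r})$;*
- *for every stationary ergodic sampling with law $\mu$, if and only if $\alpha_n=O(1/n)$.*

*Proof* Here $x^*\in\Omega(s)$ for every $s$.

In case (a), (2.2) gives $\psi\le0$ on each $\Omega(s)$. Thus $B\cap\Omega(s)=\emptyset$, and $\inf_BR(s,\cdot)>0$ by weak compactness. Since $S$ is finite, $b\equiv0$ for large $L$. Now (3.7) gives $\limsup_n\Gamma_n\le\varepsilon$ on every sample path, for every $\varepsilon>0$.

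In case (b), choose $s$ with $z=\Pi_{\Omega(s)}u\ne x^*$. By (2.2),

$$\psi(z)=\langle z-x^*,Ju-Jz\rangle+\langle z-x^*,Jz-Jx^*\rangle>0.$$

So (3.9) holds, and Theorems 3.1 and 3.2 apply. □

When $S$ has one point, part (a) contains Theorem 1.1. When $S$ consists of the pairs $(i,j)$ in (1.1), the corollary describes the algorithm that uses a single $C_i$ and a single $Q_j$ per iteration.

In Hilbert spaces we have $p=q=2$, $c_q=1$ and $J=I$. Taking $M=N=1$, $a_{n,1}=1$ and $\beta_n=0$ gives an anchored, sampled form of the method in [17].

**Corollary 3.5** *Let $E$ and $F$ be Hilbert spaces, let $M=N=1$, and assume* (M) *and $\Omega\ne\emptyset$. Let $\{\xi_n\}$ be stationary and ergodic with terms of law $\mu$, and let $0<\rho<4$. Put $f_n(x)=\frac12\operatorname{dist}(A(\xi_n)x,Q(\xi_n))^2$ and*

$$x_{n+1}=\alpha_nu+(1-\alpha_n)P_{C(\xi_n)}\Big(x_n-\frac{\rho f_n(x_n)}{\|\nabla f_n(x_n)\|^2}\nabla f_n(x_n)\Big),$$

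*where the gradient term is omitted if $\nabla f_n(x_n)=0$. If* (C1) *and one of* (A1)–(A3) *hold, then $x_n\to P_\Omega u$ strongly, almost surely.*

## 4 Examples

The two examples in this section are analytic; no numerical experiments are reported.

### 4.1 An Example in Finite Dimensional Spaces

**Example 4.1** Let $E=F=\mathbb R$, let $S=\{1,2\}$ with $\mu$ uniform, and let $u=1$. Take $C(1)=(-\infty,0]$, $C(2)=(-\infty,2]$, $A(s)=I$ and $Q(s)=\mathbb R$. The iteration of Corollary 3.5 becomes

$$x_{n+1}=\alpha_n+(1-\alpha_n)P_{C(\xi_n)}x_n.$$

Here $x^*=0$ and $P_{C(2)}u=1$, so Corollary 3.4(b) applies and gives the following almost sure behavior.

| $\alpha_n$ | Independent samples | Ergodic samples with law $\mu$ |
|---|---|---|
| $1/\log(n+2)$ | diverges | diverges for some samplings |
| $(n+1)^{-1/2}$ | converges | converges if $\sum_n\theta(n)<\infty$; diverges for some other samplings |
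| $1/(n+1)$ | converges | converges for every sampling |

All three sequences satisfy (C1). Hence the hypotheses of Theorem 1.1 do not suffice for almost sure convergence under sampling, even for two half-lines.

### 4.2 An Example in Infinite Dimensional Spaces

**Example 4.2** Let $2\le p<\infty$ and $E=L_p([0,1])$, so that $Jx=|x|^{p-2}x$. Consider the equation of the first kind

$$\int_0^1k(s,t)x(t)\,dt=g(s)\quad\text{for almost every }s\in[0,1].\tag{4.1}$$

Assume that $k$ and $g$ are measurable, that $k(s,\cdot)\in L_q([0,1])\setminus\{0\}$ for every $s$, and that (4.1) has a solution in $E$. No integrability in $s$ is required, so the integral operator need not be bounded on $E$.

Take $S=[0,1]$ with Lebesgue measure, $F=\mathbb R$, $C(s)=E$, $A(s)x=\int_0^1k(s,t)x(t)\,dt$ and $Q(s)=\{g(s)\}$. Condition (M) follows from the Fubini–Tonelli theorem, and $\Omega$ is the solution set of (4.1).

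Write $k_n=k(\xi_n,\cdot)$ and $r_n=A(\xi_n)x_n-g(\xi_n)$. With $\beta_n=0$, $u_n=u$ and a constant $\rho$ satisfying (C2), algorithm (3.1) reads

$$Jx_{n+1}=\alpha_nJu+(1-\alpha_n)\Big(Jx_n-\frac{\rho\,|r_n|^{p-2}r_n}{p^{p-1}\|k_n\|_q^p}\,k_n\Big).$$

Each iteration uses the equation at one point $s=\xi_n$. By Theorem 3.1(iii), $x_n\to\Pi_\Omega u$ in $L_p$ almost surely in each of the following cases:

- The $\xi_n$ are independent and uniform, (C1) holds, and $\alpha_n\log n\to0$.
- $\xi_n=\xi_0+n\vartheta\pmod1$, where $\vartheta$ is irrational and $\xi_0$ is uniform, and $\alpha_n=1/(n+1)$. This sampling is ergodic but not mixing.

In both cases the limit solves (4.1) itself, and no collocation grid has to be fixed in advance.
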